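# Nested spike and slab variational Bayes for sparse principal component analysis of arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse spiked covariance model, Ning and Ning obtained the spectral norm contraction rate $\sqrt{s\log p/n}$ for a spike and slab posterior and its variational approximation, provided that the rank $r$ is at most of order $\log p/\log n$. We remove the rank condition for mean-field variational Bayes. Our prior has independent rows, and each variable loads on an initial segment of the factors. The variational posterior contracts at the rate $\sqrt{s\log p/n}$ for every $r\le s$, without knowledge of $r$ or $s$, even if the number $rs$ of loadings exceeds the sample size. The bound holds in relative spectral norm, allows vanishing and polynomially large spikes, and gives the minimax dependence on the signal strength for the principal subspace. We also show that a change of prior is needed: the usual row-wise prior can lose a factor $\sqrt r$, and it can fail altogether where the new procedure converges at a polynomial rate.

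## 1 Introduction

Sparse principal component analysis (SPCA) summarizes $p$ variables by $r$ components that involve only $s$ of them. It is used when $p$ exceeds the sample size $n$, as in gene expression studies, where ordinary PCA is inconsistent. Under the spectral loss, the rank has little effect on the difficulty of the problem. For spikes of constant order, Cai, Ma and Wu (2015) showed that the minimax rate is $\sqrt{s\log(ep/s)/n}$, although there are about $rs$ unknown loadings.

Bayesian guarantees have been much more sensitive to the rank. The rates of Pati et al. (2014) and Gao and Zhou (2015), for column-sparse loadings, grow with $r$. For row-sparse loadings, Xie et al. (2022) obtained $\sqrt{s\log p/n}$ when $r\log n\lesssim\log p$. Xie (2021) studied the spectral loss through a local Euclidean parametrization, with $rs$ small relative to $n$. Ohn, Lin and Kim (2024) allow general ranks, at the rate $\|\Sigma^\star\|\sqrt{rs\log p/n}$.

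The closest work to ours is Ning and Ning (2021, Theorems 4.1 and 4.2). They give the rate $\sqrt{s\log p/n}$ for both the posterior and a variational posterior, again when $r\log n\lesssim\log p$. Ohn and Lin (2024, Theorem 5.2) recover the existing rates with a variational posterior that adapts to the rank. These variational results use prior mass and testing arguments of the kind developed by Zhang and Gao (2020). Such arguments pay for all $rs$ loadings, so they give no information once $rs\ge n$.

Our main result, Theorem 4.2, is a contraction theorem for a mean-field variational posterior with no condition on the rank. We know of no earlier result of this kind. The prior is a nested version of the spike and slab prior, and its coordinate ascent updates have closed forms. The rates are minimax when $s\le p^{1-\gamma}$, in the ranges described in Section 4.2. Theorem 4.1 is a companion result for the exact posterior. Theorem 4.3 shows that the theorems of Ning and Ning do not extend to large ranks with their prior.

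The proof of the main result does not pass through the exact posterior. We show that a variational distribution with a large spectral error can be improved by a rank-one change of its mean. Under the nested prior such a change costs $O(s\log p)$ whatever the rank, because a rotation can make the new direction the first factor.

Section 2 describes the model and the prior, and Section 3 defines the variational posterior. Section 4 states the results and Section 5 discusses their limits. Proofs and auxiliary lemmas are in the appendices.

## 2 Model and priors

### 2.1 The spiked covariance model

We observe
$$X_i=\theta w_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $w_i$ and $\varepsilon_i$ are independent standard normal vectors. Thus $X_i\sim\mathcal N(0,\Sigma)$ with $\Sigma=I_p+\theta\theta'$. As in the theory of Ning and Ning, the noise variance is known, and we scale it to one.

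Let $X$ and $W$ have rows $X_i'$ and $w_i'$. Write $x_j$ for the $j$th column of $X$ and $\widehat\Sigma=X'X/n$. The rows of $\theta$ are $\theta_j'$, and its support is $S=\{j:\theta_j\ne0\}$.

The true matrix $\theta^\star$ has support $S^\star$ of size $s\ge1$ and rank $r\le s$. The nonzero eigenvalues of $\theta^\star\theta^{\star\prime}$ are $\rho_1\ge\dots\ge\rho_r$, and $\rho_{r+1}=0$.

### 2.2 The nested spike and slab prior

We give $\theta$ and $W$ infinitely many columns, and identify $\mathbb R^k$ with the sequences that vanish after coordinate $k$. Let $\kappa=p^{-a}$. Under the prior $\Pi$ the rows are independent, with the common law $\pi$ given by
$$\Pi(d_j=k)=(1-\kappa)\kappa^k\quad(k\ge0),\qquad \theta_j\mid d_j\sim\mathcal N(0,\tau^2I_{d_j})\ \text{ on }\mathbb R^{d_j}.\tag{1}$$
We call $d_j$ the *depth* of row $j$. Depth zero is the spike. The supports of successive columns are nested, and no separate prior on the rank is needed.

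Increasing shrinkage of later columns is familiar from Bhattacharya and Dunson (2011) and Legramanti, Durante and Dunson (2020). A charge of order $\log p$ per loading appears in Ohn, Lin and Kim (2024). What matters in (1) is that each row has its own truncation point. Following Xie et al. and Ning and Ning, we leave the loadings unconstrained and obtain orthogonal components by a singular value decomposition.

## 3 Variational inference

### 3.1 The variational posterior and the evidence lower bound

Set $K=n$. The mean-field class consists of the laws
$$Q=q_W\otimes q_1\otimes\dots\otimes q_p$$
of $(W,\theta)$ under which all depths are at most $K$. The columns of $W$ beyond the $K$th keep their prior law and are dropped from the notation. Up to a constant, both the Kullback–Leibler divergence of $Q$ from the posterior of $(W,\theta)$ and the negative evidence lower bound equal
$$\mathcal F(Q)=\tfrac12\mathbb E_Q\|X-W\theta'\|_F^2+KL\big(q_W,\mathcal N(0,I)\big)+\sum_{j=1}^pKL(q_j,\pi).\tag{2}$$

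This factorization underlies the PX-CAVI algorithm of Ning and Ning, whose E-step is the update of $q_W$ below. Their Theorem 4.2 is stated for the version in which $W$ is integrated out first. Our Theorem 4.2 concerns (2).

### 3.2 The CAVI equations

Coordinate ascent variational inference (CAVI) minimizes (2) over one factor at a time. Put $\bar\theta=\mathbb E_Q\theta$ and $A=\mathbb E_Q\theta'\theta$. The optimal $q_W$ has independent normal rows, with covariance $V$ and mean matrix $\bar W$ given by
$$V=(I+A)^{-1},\qquad \bar W=X\bar\theta V.\tag{3}$$
Put $H=\mathbb E_QW'W=\bar W'\bar W+nV$, and let $H_k$ be its leading $k\times k$ block. Let $\Omega_k$ be $(H_k+\tau^{-2}I_k)^{-1}$, padded with zeros to size $K\times K$. The optimal $q_j$ is
$$q_j=\sum_{k=0}^Kz_{jk}\,\mathcal N(\mu_{jk},\Omega_k),\qquad \mu_{jk}=\Omega_k\bar W'x_j,\qquad z_{jk}\propto\frac{\kappa^k\exp(x_j'\bar W\mu_{jk}/2)}{\det(I_k+\tau^2H_k)^{1/2}}.\tag{4}$$

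After minimization over the $q_j$, the objective is continuous in $(\bar W,V)$. It is at least $KL(q_W,\mathcal N(0,I))$, which has compact sublevel sets. Hence $\mathcal F$ has a minimizer, and every minimizer solves (3)–(4).

## 4 Asymptotic properties

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the positive semidefinite order. The matrices $U_k$ and $U_k^\star$ contain $k$ leading eigenvectors of $\Sigma$ and $\Sigma^\star$. Throughout, $p\ge3$ and
$$\epsilon=\sqrt{s\log p/n}.$$

**Assumption 1 (Prior).** For constants $b\ge0$ and $a\ge300+2b$, we have $\kappa=p^{-a}$ and $1\le\tau^2\le p^b$.

The prior therefore depends on neither $s$ nor $r$. We have not optimized the constant 300.

**Assumption 2 (True values).** We have $n\le p$, $\|\theta^\star\|_F^2\le\tau^2s\log p$ and $\epsilon\le c_0$, where $c_0=c_0(a,b)$ is a sufficiently small constant.

There is no condition on the rank and no lower bound on any spike or loading. The choice $\tau=1$ covers every $\theta^\star$ with $\rho_1\le\log p$, and $\tau^2=p^b$ covers $\rho_1\le p^b$.

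### 4.1 Contraction rate of the posterior

Consider the following two properties of $\theta$:
$$(1-M\epsilon)\Sigma^\star\preceq\Sigma\preceq(1+M\epsilon)\Sigma^\star,\tag{5}$$
$$\|U_kU_k'-U_k^\star U_k^{\star\prime}\|\le4M\epsilon\,\frac{\sqrt{(1+\rho_k)(1+\rho_{k+1})}}{\rho_k-\rho_{k+1}}\quad\text{for all }k\le r\text{ with }\rho_k>\rho_{k+1}.\tag{6}$$
For bounded spikes, (5) gives $\|\Sigma-\Sigma^\star\|\lesssim\epsilon$.

**Theorem 4.1.** Under Assumptions 1 and 2, there is $M=M(a,b)$ such that
$$\mathbb E\,\Pi\big(S\subset S^\star,\text{ and (5) and (6) hold}\mid X\big)\ge1-7/p.$$

### 4.2 Contraction rate of the variational posterior

Our main theorem applies to every minimizer of (2), and also to CAVI fixed points that are nearly optimal.

**Theorem 4.2.** Under Assumptions 1 and 2, there are $M=M(a,b)$ and an event of probability at least $1-3p^{-s}$ on which the following holds. Let $\widehat Q$ be any solution of (3)–(4) with
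$$\mathcal F(\widehat Q)\le\min\mathcal F+s\log p.$$
Then, with $\widehat Q$-probability at least $1-2p^{-s}$:

(i) $\theta$ has at most $2s$ nonzero rows and at most $3s$ nonzero columns;

(ii) the bounds (5) and (6) hold.

For $0<t\le s\log p$, after removing a further data event of probability at most $2e^{-t}$, the same $\theta$ satisfy

(iii) $\displaystyle\|\Sigma-\Sigma^\star\|\le M\Big(\sqrt{1+\rho_1}\,\epsilon+\rho_1\sqrt{(r+t)/n}+\rho_1\epsilon^2\Big).$

Cai, Ma and Wu (2015, Theorem 4) proved minimax lower bounds for the squared spectral loss. For the covariance matrix with spikes at most $\rho$, and for the principal subspace with spikes of order $\rho$, these are of order
$$\Big(\frac{(1+\rho)s}{n}\log\frac{ep}{s}+\frac{\rho^2r}{n}\Big)\wedge\rho^2\qquad\text{and}\qquad\Big(\frac{(1+\rho)(s-r)}{n\rho^2}\log\frac{e(p-r)}{s-r}\Big)\wedge1.$$
Suppose that $s\le p^{1-\gamma}$ for a fixed $\gamma>0$. Then (iii) matches the first bound for every rank when $\epsilon\le\rho_1\le\epsilon^{-2}$. For $r\le s/2$, the case $k=r$ of (6) matches the second bound at every admissible signal strength. That case depends on the spikes only through $\rho_r$, so a large $\rho_1$ does no harm.

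### 4.3 A lower bound for the subset selection prior

The subset selection prior $\Pi_0$ draws the number $k$ of columns from $\pi_{\rm col}$ and, independently, $|S|$ from $\pi_{\rm row}$. It then draws $S$ uniformly, and the nonzero rows independently from a density $g_k$ on $\mathbb R^k$. Suppose that, for a constant $\beta\ge1$ and all $m,k\geq 1$ with $m\le p$,
$$p^{-\beta}\le\frac{\pi_{\rm row}(m)}{\pi_{\rm row}(m-1)}\le\frac12,\qquad\pi_{\rm col}(k)\ge e^{-\beta k^2},\qquad(\beta k)^{-k}e^{-\beta k\|x\|^2}\le g_k(x)\le\beta^k.\tag{7}$$
For large $p$ this covers Assumption 1 of Ning and Ning, with their Laplace, normal or group slab and a fixed slab parameter.

In the next theorem, a variational posterior minimizes the divergence from the posterior of $\theta$, or from that of $(W,\theta)$ with a free factor $q_W$. The class of laws for $\theta$ need only contain those with independent rows, each zero or $\mathcal N(\mu_j,I_r/n)$, whose mean matrix has orthogonal columns.

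**Theorem 4.3.** Assume (7), $r\to\infty$ and $r\log p\le s\le n\le p$. There is $\theta^\star$ with $s$ nonzero rows, rank $r$ and all spikes in $[1,2]$ such that
$$\mathbb E\,Q\Big(|S|\le p/2,\ \ \|\Sigma-\Sigma^\star\|\le\tfrac14\min\big\{1,\sqrt{rs/n}\big\}\Big)\to0,$$
where $Q$ is the posterior under $\Pi_0$ or either kind of variational posterior.

The rate $\epsilon$ is thus out of reach for $\Pi_0$ in this range when $r\gg\log p$ and $\epsilon\to0$. For example, take $r\asymp n^{0.6}$, $s\asymp n^{0.7}$ and $p=n^2$. Draws under $\Pi_0$ either select more than half of the variables or have error above $1/4$. Theorem 4.2 gives error $O(n^{-0.15}\sqrt{\log n})$ for the same data.

## 5 Conclusion and discussion

With nested column supports, mean-field variational Bayes attains the rate $\sqrt{s\log p/n}$ at every rank, while keeping independent rows and explicit updates.

Several questions remain open. Our logarithm is $\log p$, which exceeds the minimax factor $\log(ep/s)$ in order when $s=p^{1-o(1)}$. Theorem 4.2 concerns nearly optimal fixed points, and we do not prove that coordinate ascent finds one. We also do not prove that the number of nonzero columns equals $r$, although (5) separates the leading $r$ eigenvalues from the others when $\rho_r\gg\epsilon$. Finally, the term $\rho_1\epsilon^2$ in (iii) comes from the identity (14) below. It resembles the magnitude inflation described by Ma and Liu (2020), and estimating the slab scale might remove it.

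## Appendix A. Proofs of Theorems 4.1–4.3

In A.1 and A.2, the constants $C$ and those in $O(\cdot)$ depend only on $(a,b)$. Since $c_0$ is small, $n/s$ and $p$ are large. A subscript $T$ on a covariance matrix denotes its $T\times T$ block. Put
$$\ell(\Gamma)=\log\det\Gamma+\operatorname{Tr}(\Gamma^{-1}\widehat\Sigma),\qquad h(x)=x-1-\log x,\qquad R=p^{b+2}.$$
The likelihood is proportional to $f(\theta)=\exp\{-n\ell(\Sigma)/2\}$.

Let $\mathcal A$ be the event of Lemma B.1. On $\mathcal A$, for all $j$ and all $|T|\le3s$,
$$\|x_j\|^2\le2n\Sigma^\star_{jj}\le R,\qquad(1-10\epsilon)I\preceq\widehat\Sigma_T,\qquad\|\widehat\Sigma_T\|\le2(1+\rho_1)\le4\tau^2s\log p.\tag{8}$$
We apply Lemma B.2 with $\delta=C_1\epsilon$. The constant $C_1\ge10$ is chosen large, and then $c_0$ is chosen small.

### A.1 Proof of Theorem 4.1

**Step 1: support and crude bounds.** Lemma B.3 with $T=(S^\star)^c$ gives
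$$\mathbb E\,\Pi(S\not\subset S^\star\mid X)\le(1-\kappa)^{-p}-1\le1/p.$$
From now on we work on $\mathcal A$. Given $(W,X)$, the law of $\theta_j$ has the form (4), with $\bar W=W$, $H=W'W$ and no truncation. Hence
$$\Pi(d_j>R\mid W,X)\le2\kappa^Re^{R/2}\le e^{-R}.$$
Given also $d_j\le R$, the mean of $\theta_j$ has norm at most $\tau\|x_j\|/2$, and its covariance is at most $\tau^2I_{d_j}$. By Gaussian concentration, the set
$$\mathcal R=\{d_j\le R\text{ and }\|\theta_j\|^2\le9\tau^2R\text{ for all }j\}$$
has posterior probability at least $1-2pe^{-R}\ge1-1/p$.

**Step 2: depth.** Fix a depth vector $d$ supported in $S^\star$, with maximum $D$. Relabel its nonzero entries so that $d_1\le\dots\le d_N$. Define a second depth vector $e$ by $e_0=0$ and $e_i=\min(e_{i-1}+1,d_i)$.

Apply the Gram–Schmidt process to the rows in this order. Under the prior given $d$, row $i$ has $e_{i-1}$ coordinates with law $\mathcal N(0,\tau^2)$ in the span of the earlier rows. Its squared residual has law $\tau^2\chi^2_{\nu_i}$, where $\nu_i=d_i-e_{i-1}$. All these variables are independent, and they determine $\Sigma$. Under the prior given $e$, the only change is that $\nu_i$ becomes $\min(\nu_i,1)$.

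The ratio of the $\chi^2_\nu$ density to the $\chi^2_1$ density at $y$ is
$$\frac{\sqrt\pi\,(y/2)^{(\nu-1)/2}}{\Gamma(\nu/2)}\le(2y)^{(\nu-1)/2}.$$
On $\mathcal R$ we have $y\le9R$. Also $\sum_i(\nu_i-1)_+=\sum_i(d_i-e_i)\ge D-s$. So for $D>2s$,
$$\Pi(d,\mathcal R\mid X)\le\big(\kappa\sqrt{18R}\big)^{s}\,\Pi(e\mid X)\le p^{(b+2-a)s}.$$
At most $p^{(b+3)s}$ such vectors $d$ are compatible with $\mathcal R$. Therefore $\Pi(S\subset S^\star,\mathcal R,D>2s\mid X)\le p^{-s}$.

**Step 3: spectral error.** Let $T=S^\star$. Let $\mathcal B$ be the set of $\theta\in\mathcal R$ with $S\subset T$, $D\le2s$ and
$$\|\Sigma_T^{-1/2}\widehat\Sigma_T\Sigma_T^{-1/2}-I\|>7\delta.$$
We move $\mathcal B$ to a region of higher likelihood. Hoffmann, Rousseau and Schmidt-Hieber (2015) used this general strategy for losses that testing arguments do not reach.

First let $y\sim\mathcal N(0,\tau^2I)$ on $\mathbb R^T$, and form $\theta^y$ by inserting $y$ as a new first column. Each depth in $T$ increases by one, so
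$$\int_{\mathcal B}\mathbb E_yf(\theta^y)\,d\Pi\le\kappa^{-s}\int f\,d\Pi.$$

Next let $w$ be uniform on the ball of radius $\sqrt3/2$ in $\mathbb R^{2s}$. Let $F_w$ be the lower triangular Cholesky factor of $I-ww'$. Its diagonal entries lie in $(0,1]$ and have product at least $1/2$. The map $\theta\mapsto\theta F_w$ preserves depths, does not increase $\|\theta\|_F$, and has Jacobian at least $2^{-s}$. Hence
$$\int_{\mathcal B}\mathbb E_wf(\theta F_w)\,d\Pi\le2^s\int f\,d\Pi.$$

For each $\theta\in\mathcal B$, Lemma B.2 gives a value of $y$ or $w$ that multiplies the likelihood by at least $e^{n\delta^2/4}$. As a function of the block $\Gamma_T\succeq I$, the loss $\ell$ is Lipschitz in spectral norm with constant $s(1+\|\widehat\Sigma_T\|)$. This constant, $\|\theta\|$ and the value $\|y\|$ are bounded by powers of $p$. So the gain is at least $e^{n\delta^2/4-1}$ throughout a ball of radius $p^{-C}$ around the given value.

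This ball has probability at least $p^{-Cs}$. For $y$ we use here that $\|y\|^2\le4\tau^2s\log p$. The two integral bounds now give
$$\Pi(\mathcal B\mid X)\le p^{Cs}e^{-n\delta^2/4},$$
with $C$ not depending on $C_1$. This is at most $p^{-s}$ for large $C_1$.

Outside the sets excluded so far, Lemma B.1(a) yields (5), and Lemma B.4 yields (6). Together with $\mathcal A^c$, the exceptional probabilities sum to at most $7/p$. ∎

### A.2 Proof of Theorem 4.2

We work on $\mathcal A$. The quantities in (3)–(4) refer to $\widehat Q$.

**Step 1: conditioning on the depths.** For a depth vector $d$, the law $Q_d=\widehat Q(\cdot\mid d)$ belongs to the mean-field class. Define its excess by
$$\mathcal E(d)=\mathcal F(Q_d)-\min\mathcal F\ge0.$$
With $\widehat q_W$ fixed, (4) is the Gibbs minimizer. Replacing it by another law raises $\mathcal F$ by the divergence of that law from (4). Thus $\mathcal F(Q_d)=\mathcal F(\widehat Q)-\log\widehat Q(d)$, and
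$$\widehat Q(d)\le p^se^{-\mathcal E(d)}.\tag{9}$$

We bound $\mathcal E(d)$ from below by constructing competitors. Take subspaces $L_1,\dots,L_p$ of $\mathbb R^K$ that are totally ordered by inclusion. Take independent rows $\mathcal N(m_j,\Psi_j)$ with $m_j\in L_j$ and $\operatorname{range}\Psi_j=L_j$, and any $q_W$. Some orthogonal map sends every $L_j$ to $\mathbb R^{\dim L_j}$. Applying it to the rows of both $\theta$ and $W$ gives a member of the mean-field class. Apart from the constant $-p\log(1-\kappa)$, its objective is
$$\tfrac12\mathbb E\|X-Wm'\|_F^2+\tfrac12\operatorname{Tr}(G\,\mathbb EW'W)+KL\big(q_W,\mathcal N(0,I)\big)+\sum_jc_j.\tag{10}$$
Here $m$ has rows $m_j'$, $G=\sum_j\Psi_j$, and
$$c_j=a\dim L_j\,\log p+KL\big(\mathcal N(m_j,\Psi_j),\mathcal N(0,\tau^2I_{L_j})\big).$$

The best $q_W$ in (10) has row covariance $V_m=(I+G+m'm)^{-1}$ and mean $XmV_m$. For this choice, a Gaussian integral and the Woodbury identity show that the first three terms sum to
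$$\Phi(m,G)=\frac n2\big\{\log\det(I+G)+\ell(I+BB')\big\},\qquad B=m(I+G)^{-1/2}.\tag{11}$$
As a minimum of functions nondecreasing in $G$, the function $\Phi$ is nondecreasing in $G$. Since $\|mV_m\|\le1$, the best $q_W$ also satisfies
$$\mathbb EW'W\preceq(n+\|X\|^2)I\preceq p^{b+4}I.\tag{12}$$

From now on, $m$, $G$, $B$ and $\Gamma=I+BB'$ are those of $Q_d$. That is, $m_j=\mu_{jd_j}$ and $G=\sum_j\Omega_{d_j}$. We write $S=\{j:d_j>0\}$ and $N=|S|$.

**Step 2: the number of rows.** For $l\ge0$ let
$$J_l=\{j\notin S^\star:2^l\le d_j<2^{l+1}\}.$$
Set the rows in $J_l$ to zero and reoptimize $q_W$. This lowers $\sum_jc_j$ by at least $a2^l|J_l|\log p$, and it decreases $G$. The rows of $B$ in $J_l$ have rank at most $2^{l+1}$. By (11), monotonicity in $G$ and Lemma B.1(b),
$$a2^l|J_l|\log p\le\mathcal E(d)+24\cdot2^lN+6(4N+s)\log p.$$
Divide by $2^l$ and sum over $0\le l\le\log_2K$. There are at most $3\log p$ terms, so
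$$a(N-s)\log p\le2\mathcal E(d)+(120N+12s)\log p.$$
For $N>2s$ this gives $\mathcal E(d)\ge12N\log p$, because $a\ge300$. There are at most $p^{2N}$ depth vectors with $N$ nonzero entries. By (9),
$$\widehat Q(|S|=N)\le p^{-9N}\quad(N>2s),\qquad\mathbb E_{\widehat Q}|S|\le3s.\tag{13}$$

Call $d$ *typical* if $N\le2s$ and $\mathcal E(d)\le7s\log p$. There are at most $2p^{4s}$ vectors with $N\le2s$. By (9) and (13), the typical vectors have $\widehat Q$-probability at least $1-p^{-s}$.

**Step 3: the second moment of the scores.** Let $P_k$ be the projection onto $\mathbb R^k$, and put $\mathcal D=\sum_{j,k}z_{jk}P_k$. By (13), $0\preceq\mathcal D\preceq3sI$. From (4),
$$P_k(H+\tau^{-2}I)(\mu_{jk}\mu_{jk}'+\Omega_k)=P_k(\bar W'x_j\mu_{jk}'+P_k).$$
For entries on or above the diagonal, the leading factor $P_k$ can be dropped on both sides, since the columns after the $k$th vanish. Summing with weights $z_{jk}$ shows that
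$$(H+\tau^{-2}I)A-\bar W'X\bar\theta-\mathcal D$$
vanishes on and above the diagonal. By (3), $\bar W'X\bar\theta=H(I+A)-nI$. The last display therefore equals $\tau^{-2}A-H+nI-\mathcal D$, which is symmetric. It follows that
$$H=nI-\mathcal D+\tau^{-2}A.\tag{14}$$
In particular $H\succeq(n/2)I$, and so $\Omega_k\preceq(2/n)I$.

For $\mu=\mu_{jk}$ we have $\mu'H\mu\le x_j'\bar W\mu\le\|x_j\|(\mu'H\mu)^{1/2}$. Hence $\|\mu_{jk}\|^2\le2\|x_j\|^2/n\le4\Sigma^\star_{jj}$. For every $d$ this gives
$$\|m\|_F^2\le4(N+\tau^2s\log p),\qquad\|G\|\le2N/n.\tag{15}$$
Since $A$ is the average of $m'm+G$ over $d$, (13) and (15) give $\|A\|\le C\tau^2s\log p$. By (14),
$$\|H/n-I\|\le C\epsilon^2.\tag{16}$$

In the remaining steps $d$ is typical and $T=S\cup S^\star$, so $|T|\le3s<K$.

**Step 4: the number of columns.** Keep $\widehat q_W$ and $m$, and take
$$L_j=\operatorname{span}\{m_i:d_i\le d_j\}\subset\mathbb R^{d_j}.$$
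These subspaces are totally ordered and have dimension at most $N$. Let $H_L$ denote the compression of $H$ to $L$, and take $\Psi_j=(H_{L_j}+\tau^{-2}I)^{-1}$ on $L_j$. Then
$$\tfrac12\operatorname{Tr}(H\Psi_j)+c_j=a\dim L_j\,\log p+\frac{\|m_j\|^2}{2\tau^2}+\tfrac12\log\det(I+\tau^2H_{L_j}).$$
The same formula holds for $Q_d$, with $\mathbb R^{d_j}$ in place of $L_j$. By eigenvalue interlacing, the determinant does not increase on passing to a subspace. Hence $\mathcal E(d)\ge a(\max_jd_j-N)\log p$, which gives $\max_jd_j\le3s$. This proves (i).

**Step 5: a rank-one change.** Put $\Delta=\Gamma_T^{-1/2}\widehat\Sigma_T\Gamma_T^{-1/2}-I$. We claim that
$$\|\Delta\|\le7\delta.\tag{17}$$
Suppose not, and apply Lemma B.2. In case (a), put $B_+=B+yv_0'$, where $v_0$ is a unit vector in $\ker B$. Such a vector exists because $|T|<K$. In case (b), put $B_+=B(I-ww')^{1/2}$.

In both cases $B_+-B$ has rank one. So $m_+=B_+(I+G)^{1/2}$ has the form $m+uv'$, with $u$ supported in $T$. By (11), (8) and (15),
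$$\Phi(m_+,G)\le\Phi(m,G)-n\delta^2/4,\qquad\|m_+\|_F^2\le2\big(\|m\|_F^2+\|\widehat\Sigma_T\|\big)\le C\tau^2s\log p.$$

Take $L_j=\mathbb R^{d_j}+\operatorname{span}(v)$ for $j\in T$, and $L_j=\{0\}$ otherwise. These subspaces are again totally ordered. For $j\in T$, let $v_j$ be a unit vector of $L_j$ orthogonal to $\mathbb R^{d_j}$, or zero if there is none. Put
$$\Psi_j=\Omega_{d_j}+\xi v_jv_j',\qquad\xi=p^{-b-4}.$$
Use the mean $m_+$ and the $q_W$ that attains $\Phi(m_+,G)$.

By (12), the added variances raise the trace term in (10) by at most $|T|/2$. Compared with $Q_d$, the sum of the $c_j$ rises by at most
$$a|T|\log p+\frac{\|m_+\|_F^2}{2\tau^2}+\frac{|T|}2h(\xi/\tau^2)\le Cs\log p.$$
Therefore $\mathcal E(d)\ge(C_1^2/4-C)s\log p$, with $C$ not depending on $C_1$. For large $C_1$ this contradicts typicality, and (17) follows.

**Step 6: the fluctuations.** Under $Q_d$ write $\theta=m+\Xi$. The matrix $\Xi$ has at most $2s$ nonzero rows and $3s$ nonzero columns. For unit vectors $u$ and $v$, the variable $u'\Xi v$ is centered normal with variance at most $2/n$. Using $1/4$-nets of the two spheres,
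$$Q_d(\|\Xi\|>2x)\le9^{5s}e^{-nx^2/4}.$$
So $\|\Xi\|\le C\epsilon$ with $Q_d$-probability at least $1-p^{-s}$. Assume this bound from now on.

Since $\|\Gamma^{-1/2}B\|\le1$, we have $\|\Gamma^{-1/2}(\theta-B)\|\le\|G\|+\|\Xi\|\le C\epsilon$. Therefore
$$\|\Gamma^{-1/2}(\Sigma-\Gamma)\Gamma^{-1/2}\|\le C\epsilon.$$
Together with (17) and Lemma B.1(a), this shows that consecutive matrices among $\Sigma_T,\Gamma_T,\widehat\Sigma_T,\Sigma_T^\star$ agree up to factors $1\pm C\epsilon$ in the order $\preceq$. Both $\Sigma$ and $\Sigma^\star$ equal the identity outside the $T\times T$ block. This proves (5), and Lemma B.4 gives (6).

**Step 7: proof of (iii).** Restrict all variable indices to $T$, and put $\omega=\sqrt{1+\rho_1}\,\epsilon$. Replacing $\widehat q_W$ in $Q_d$ by the best $q_W$ lowers $\mathcal F$ by the divergence between the two. Hence
$$\tfrac12\|(\bar W-XmV_m)V_m^{-1/2}\|_F^2+\frac n2\sum_ih(\alpha_i)\le\mathcal E(d)\le7n\epsilon^2,$$
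where the $\alpha_i$ are the eigenvalues of $V_m^{-1/2}VV_m^{-1/2}$. In particular $|\alpha_i-1|\le C\epsilon$.

Let $Z=mV_mm'=I-\Gamma^{-1}$. Since $\|mV_m^{1/2}\|\le1$, we obtain
$$\|\bar Wm'-XZ\|\le C\sqrt n\,\epsilon,\qquad\|mVm'-Z\|\le C\epsilon.$$
By (8) and $H=\bar W'\bar W+nV$, it follows that, in spectral norm,
$$mHm'/n=Z\widehat\Sigma Z+Z+O(\omega).$$

Write $\widehat\Sigma=\Gamma+Y$ with $Y=\Gamma^{1/2}\Delta\Gamma^{1/2}$. By (8) and (17), $\|\Gamma\|\le C(1+\rho_1)$. We have $Z\Gamma Z+Z=\Gamma-I$ and
$$\|ZYZ-Y\|\le3\|\Gamma^{-1}Y\|\le3\|\Delta\|\,\|\Gamma\|^{1/2}\le C\omega.$$
Thus $mHm'/n=\widehat\Sigma-I+O(\omega)$. Also $\|m\|^2\le2\|\Gamma\|$, so $\|\theta\theta'-mm'\|\le C\omega$. With (16), this gives
$$\|\Sigma_T-\widehat\Sigma_T\|\le C(\omega+\rho_1\epsilon^2).$$

Finally, write $\widehat\Sigma_T-\Sigma_T^\star=\Sigma_T^{\star1/2}\Delta^\star\Sigma_T^{\star1/2}$, where $\|\Delta^\star\|\le10\epsilon$. Splitting along the range of $U_r^\star$ and its complement gives
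$$\|\widehat\Sigma_T-\Sigma_T^\star\|\le30\omega+(1+\rho_1)\|U_r^{\star\prime}\Delta^\star U_r^\star\|.$$
The matrix $I_r+U_r^{\star\prime}\Delta^\star U_r^\star$ does not depend on $T$, and it is the sample covariance of $n$ standard normal vectors. By fact (G2) of Appendix B, the last norm is at most $C\sqrt{(r+t)/n}$ with probability at least $1-2e^{-t}$. Since $r+t\le2n\epsilon^2$, (iii) follows. ∎

### A.3 Proof of Theorem 4.3

Constants here depend only on $\beta$. Let $\eta=\frac12\min\{1,\sqrt{rs/n}\}$, $T=\{r+1,\dots,s\}$ and $N=s-r\ge s/2$. Let $\theta^0$ have $I_r$ in its first $r$ rows and zeros elsewhere. Obtain $\theta^\star$ by placing $\eta/\sqrt N$ in the first entry of each row in $T$. Its spikes are $1+\eta^2,1,\dots,1$.

Let $\mathcal G$ be the event in the theorem, on which $\|\Sigma-\Sigma^\star\|\le\eta/2$. On $\mathcal G$ the following hold.

- The number of columns is $k\ge r$, by Weyl's inequality.
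- For $j\in T$, we have $\|\theta_j\|^2=\Sigma_{jj}-1\le\eta^2+\eta/2\le1$.
- At most $N/4$ rows in $T$ vanish, since each contributes $\eta^2/N$ to the squared norm of the first column of $\Sigma-\Sigma^\star$.

For $k\ge r$ and large $r$, the slab gives the unit ball mass at most $\beta^k(2\pi e/k)^{k/2}\le r^{-r/4}$. The prior weight of a support is nonincreasing in its size up to $p/2$. Lemma B.3 therefore gives
$$\mathbb E_{\theta^0}\Pi_0(\mathcal G\mid X)\le2^Nr^{-3rN/16}\le\exp\{-rs\log r/16\}.$$

Conditioning on $W$ shows that the divergence of the law of $X$ under $\theta^\star$ from its law under $\theta^0$ is at most $n\eta^2/2$. Compare two joint laws of $(X,\theta)$: data from $\theta^\star$ followed by $Q$, and data from $\theta^0$ followed by the posterior. The data processing inequality for the indicator of $\mathcal G$ gives
$$\mathbb E\,Q(\mathcal G)\le\frac{16}{rs\log r}\Big\{\frac{n\eta^2}2+\log2+\mathbb E\,KL\big(Q,\Pi_0(\cdot\mid X)\big)\Big\},\tag{18}$$
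where the divergence is between laws of $\theta$. It vanishes for the posterior.

For a variational posterior, let $q^\circ$ add independent $\mathcal N(0,1/n)$ noise to the leading $r\times r$ block of $\theta^0$. Let $q_W^\circ$ be the law of $W$ given $X$ under $\theta^\star$. Marginalization does not increase divergence. So for either kind of variational posterior, the divergence in (18) is at most that of $q_W^\circ\otimes q^\circ$ from the joint posterior. By Bayes' formula, the latter equals
$$KL(q^\circ,\Pi_0)+\mathbb E_{q_W^\circ\otimes q^\circ}\log\frac{\mathsf p(X\mid W,\theta^\star)}{\mathsf p(X\mid W,\theta)}+\log\frac{\int\mathsf p(X\mid\theta)\,d\Pi_0}{\mathsf p(X\mid\theta^\star)},$$
where $\mathsf p$ denotes the model densities.

By (7), the first term is at most $Cr^2\log p\le Crs$. The second has expectation $(r^2+n\eta^2)/2$, and the third has nonpositive expectation. Since $n\eta^2\le rs$, the right side of (18) is $O(1/\log r)$. ∎

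## Appendix B. Auxiliary lemmas

We use two standard facts; see Davidson and Szarek (2001).

**(G1)** A 1-Lipschitz function of a standard normal vector has variance at most one. It exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$.

**(G2)** A $u\times v$ standard normal matrix has expected norm at most $\sqrt u+\sqrt v$. If $v\le u$, then with probability at least $1-2e^{-t}$ all its singular values lie within $\sqrt v+\sqrt{2t}$ of $\sqrt u$.

**Lemma B.1.** Under Assumption 2, the following hold on an event $\mathcal A$ of probability at least $1-3p^{-s}$.

(a) For all $|T|\le3s$, we have $(1-10\epsilon)\Sigma_T^\star\preceq\widehat\Sigma_T\preceq(1+10\epsilon)\Sigma_T^\star$.

(b) Let $S$ be any set of size $N$, and let $J\subset S\setminus S^\star$. Let $B$ be any matrix whose rows vanish outside $S$ and whose rows in $J$ have rank at most $k$. Let $B_0$ be $B$ with the rows in $J$ set to zero. Then
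$$\frac n2\big\{\ell(I+B_0B_0')-\ell(I+BB')\big\}\le12kN+6(4N+s)\log p.$$

*Proof.* For (a), apply (G2) with $t=4s\log p$ to the whitened data on each of the at most $p^{3s}$ sets of size $3s$. Subsets inherit the bounds. The failure probability is at most $2p^{-s}$.

For (b), we may assume that $J$ is nonempty and $1\le k\le p$. Let $O=S\setminus J$. Write $X_J$ and $X_O$ for the corresponding columns of $X$, and $B_J$ for the rows of $B$ in $J$. The left side is the log ratio of the conditional density of $X_J$ given $X_O$ under $B$ to the standard normal density.

Let $U$ be an orthonormal basis of the column space of $B_J$, and put $Y=X_JU$. The two conditional laws differ only through $Y$. Under $B$, it has mean $X_OF$ and independent rows of covariance $I+\Psi$, for some $F$ and some $\Psi\succeq0$.

Let $P$ project onto the column space of $X_O$. Then $(Y-X_OF)'(Y-X_OF)\succeq Y'(I-P)Y$, so the log ratio is at most
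$$\tfrac12\|PY\|_F^2+\tfrac12\operatorname{Tr}\big[\{I-(I+\Psi)^{-1}\}Y'Y\big]-\frac n2\log\det(I+\Psi).$$
Write $\sigma_i(\cdot)$ for singular values. By von Neumann's trace inequality and scalar maximization, the last two terms sum to at most $\frac n2\sum_ih(\max\{1,\sigma_i(Y)^2/n\})$. Since $h(x^2)\le2(x-1)^2$ for $x\ge1$, the log ratio is at most $\frac12\psi_1^2+\psi_2^2$, where
$$\psi_1^2=\sum_{i\le k}\sigma_i(PX_J)^2,\qquad\psi_2^2=\sum_{i\le k}\big(\sigma_i(X_J)-\sqrt n\big)_+^2.$$

These quantities do not depend on $B$. Under the truth, $X_J$ is standard normal and independent of $X_O$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $\psi_1$ and $\psi_2$ are 1-Lipschitz in $X_J$. By (G1) and (G2), their means given $X_O$ are at most $\sqrt k(\sqrt{|O|}+\sqrt{|J|})$ and $\sqrt k(\sqrt{|J|}+1)$. Both are at most $2\sqrt{kN}$.

Hence $\frac12\psi_1^2+\psi_2^2\le12kN+6t$ with probability at least $1-2e^{-t}$. Take $t=(4N+s)\log p$. For each $N$ there are at most $p^{3N}$ triples $(S,J,k)$, so the total failure probability is at most $2p^{-s}\sum_{N\ge1}p^{-N}\le p^{-s}$. ∎

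**Lemma B.2.** Let $0<\delta\le1/4$ and $\widehat\Sigma_T\succeq(1-\delta)I$. Let the rows of $B$ vanish outside $T$, and put $\Gamma=I+BB'$ and $\Delta=\Gamma_T^{-1/2}\widehat\Sigma_T\Gamma_T^{-1/2}-I$. If $\|\Delta\|>7\delta$, then $\ell(\Gamma_+)\le\ell(\Gamma)-\delta^2/2$ for a matrix of one of the following forms:

(a) $\Gamma_+=\Gamma+yy'$, with $y$ supported in $T$ and $\|y\|^2\le\|\widehat\Sigma_T\|$;

(b) $\Gamma_+=I+B(I-ww')B'$, with $\|w\|^2\le1/2$.

*Proof.* Restrict all variable indices to $T$, which changes $\ell$ by a constant. For a unit vector $z$ and $\gamma>-1$,
$$\ell(\Gamma)-\ell(\Gamma+\gamma\Gamma^{1/2}zz'\Gamma^{1/2})=\frac{\gamma(1+z'\Delta z)}{1+\gamma}-\log(1+\gamma)\ge\frac{\gamma(z'\Delta z-\gamma)}{1+\gamma}.$$

Suppose first that $\Delta$ has a unit eigenvector $z$ with eigenvalue at least $2\delta$. Take $\gamma=\delta$ and $y=\sqrt\delta\,\Gamma^{1/2}z$. Since $zz'\preceq I+\Delta$, we have $yy'\preceq\widehat\Sigma$. This gives (a).

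Next let $E$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $(1-2\delta)^{-1}$. Suppose that $z'\Delta z\le-2\delta$ for some unit $z\in E$. Take $\gamma=-\delta$ and $w=\sqrt\delta\,B^\dagger\Gamma^{1/2}z$, where $\dagger$ denotes the pseudoinverse. Then $Bw=\sqrt\delta\,\Gamma^{1/2}z$ and $\|w\|^2=\delta z'\Gamma(\Gamma-I)^\dagger z\le1/2$. This gives (b).

If neither case occurs, then $Y=2\delta I-\Delta$ is positive semidefinite, and its compression to $E$ has norm at most $4\delta$. For unit $z\in E^\perp$,
$$z'\Delta z\ge(1-\delta)(1-2\delta)-1\ge-3\delta.$$
So the compression of $Y$ to $E^\perp$ has norm at most $5\delta$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Thus $0\preceq Y\preceq9\delta I$ and $\|\Delta\|\le7\delta$, a contradiction. ∎

The next lemma is a form of the familiar fact that a Bayes factor has mean one under the null hypothesis.

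**Lemma B.3.** Suppose that the true rows in $T$ vanish. Let a prior $\Pi$ and a set $\mathcal G$ satisfy
$$\Pi(\mathcal G,\ \theta_{T^c}\in\cdot)\le c\,\Pi(\theta_T=0,\ \theta_{T^c}\in\cdot),$$
where $\theta_T$ denotes the rows in $T$. Then $\mathbb E\,\Pi(\mathcal G\mid X)\le c$.

*Proof.* Let $\phi$ be the standard normal density of $X_T$. Restricting the denominator of the posterior to $\{\theta_T=0\}$ gives
$$\Pi(\mathcal G\mid X)\le\frac{\int_{\mathcal G}\mathsf p(X\mid\theta)\,d\Pi}{\phi(X_T)\int_{\{\theta_T=0\}}\mathsf p(X_{T^c}\mid\theta_{T^c})\,d\Pi}.$$
Given $X_{T^c}$, the true density of $X_T$ is $\phi$. Integrating over $X_T$ cancels $\phi$ and turns the numerator into $\int_{\mathcal G}\mathsf p(X_{T^c}\mid\theta_{T^c})\,d\Pi$. The resulting ratio is at most $c$. ∎

The last lemma is a relative $\sin\Theta$ bound of the type proved by Li (1998).

**Lemma B.4.** If $M\epsilon\le1/2$, then (5) implies (6).

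*Proof.* Put $\eta=M\epsilon$, $u=1+\rho_k$ and $v=1+\rho_{k+1}$. Let $\Lambda_1\succeq(1-\eta)uI$ hold the top $k$ eigenvalues of $\Sigma$. Let $\Lambda_2\preceq vI$ hold the last $p-k$ eigenvalues of $\Sigma^\star$, with eigenvectors $U_\perp^\star$. The left side of (6) is the norm of $Z=U_\perp^{\star\prime}U_k$, and
$$U_\perp^{\star\prime}\,\Sigma^{\star-1/2}(\Sigma-\Sigma^\star)\Sigma^{-1/2}\,U_k=\Lambda_2^{-1/2}Z\Lambda_1^{1/2}-\Lambda_2^{1/2}Z\Lambda_1^{-1/2}.$$
The left side of this identity has norm at most $\eta/\sqrt{1-\eta}$. The triangle inequality on the right gives $\|Z\|\{(1-\eta)u-v\}\le\eta\sqrt{uv}$. Since $\|Z\|\le1$ and $v\le u$, we obtain $\|Z\|(1-\eta)(u-v)\le2\eta\sqrt{uv}$, which implies (6). ∎
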